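\documentclass[11pt]{amsart}

\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\bE}{\mathbf{E}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cM}{\mathcal M}
\newcommand{\pre}{\trianglelefteq}
\newcommand{\Tpar}{T_{\mathrm{par}}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title[Stochastic domination and tail bounds for the Moser-Tardos algorithm]{Stochastic domination and tail bounds for the Moser-Tardos algorithm under the Shearer criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

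\begin{abstract}
An execution of the Moser-Tardos algorithm, for the Lov\'asz Local Lemma with independent variables, is recorded by its full witness DAG (Haeupler \& Harris, 2017). We ask how large this DAG can be \emph{in distribution}. We show that under the Shearer criterion it is stochastically dominated, in the prefix order, by an explicit random DAG whose law depends only on the dependency graph and the probabilities of the bad events. This holds for every rule for selecting events, including rules that see all future random values. The two laws coincide exactly for extremal instances.

Suppose there are $n$ variables and the criterion holds with slack $\epsilon$. We deduce that the number of sequential resamplings is dominated by the sum, and the number of parallel rounds by the maximum, of $n$ independent geometric variables of mean $1/\epsilon$. Both bounds are best possible. For $\epsilon \leq 1$, we also show that with probability at least $1-\delta$ there are at most $W + 8\sqrt{W \epsilon^{-1} \ln(1/\delta)} + 6\epsilon^{-1}\ln(1/\delta)$ resamplings, where $W$ is the Kolipaka-Szegedy bound on the mean. This improves the high-probability bound $O(W + \epsilon^{-1}\log^2 n)$ of Haeupler \& Harris. Finally, $W$ is at most $1 + 4/\epsilon$ times the sum of the probabilities of the bad events. The last two results extend to commutative resampling oracles.
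\end{abstract}

\maketitle

\section{Introduction}
The Lov\'asz Local Lemma (LLL) \cite{lll} gives conditions under which a family of unlikely events can all be avoided. We consider it in the variable setting. There are independent discrete random variables $X_1, \dots, X_n$ and a set $\cB$ of $m$ bad events. Each $B \in \cB$ is determined by the variables in a non-empty set $S_B \subseteq [n]$ and has probability $p(B)$. We call $A, B$ \emph{dependent}, and write $A \sim B$, if $S_A \cap S_B \neq \emptyset$. The neighborhood $N(B) = \{A : A \sim B\}$ includes $B$ itself.

The \emph{symmetric criterion} is $epd \leq 1$, where $p$ bounds every $p(B)$ and $d$ bounds every $|N(B)|$. The \emph{asymmetric criterion} asks for weights $x: \cB \rightarrow (0,1)$ with
\begin{equation}
\label{asym}
\forall B \in \cB \qquad p(B) \leq x(B) \prod_{A \in N(B) - \{B\}} (1 - x(A)).
\end{equation}
Both imply the \emph{Shearer criterion} \cite{shearer}, recalled in Section~\ref{sec:shearer}, which guarantees that some assignment avoids $\cB$. A criterion holds \emph{with $\epsilon$-slack} if it still holds after each $p(B)$ is multiplied by $1+\epsilon$.

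Moser \& Tardos \cite{mt} find such an assignment by the following procedure.

\begin{algorithm}[H]
\begin{algorithmic}[1]
\State Sample $X_1, \dots, X_n$.
\While{the current assignment does not avoid $\cB$}
\State Use a selection rule to pick an event $B \in \cB$ which currently holds.
\State Replace $X_i$ by a fresh sample, for each $i \in S_B$.
\EndWhile
\end{algorithmic}
\caption{The Resampling Algorithm}
\end{algorithm}

Their \emph{Parallel Resampling Algorithm} works in rounds, each of which resamples a maximal independent set of the events that currently hold. It can be regarded as a particular selection rule. We write $T$ for the number of resamplings and $\Tpar$ for the number of rounds.

\subsection{Run-time bounds for the resampling algorithms}
The expected run-time is well understood. Under (\ref{asym}), Moser \& Tardos showed that $\bE[T] \leq W_x$, where $W_x = \sum_B \frac{x(B)}{1-x(B)}$. Under the Shearer criterion, Kolipaka \& Szegedy \cite{ks} showed that $\bE[T] \leq W$ for an explicit \emph{work parameter} $W$. An instance is \emph{extremal} if any two distinct dependent events intersect with probability zero. For extremal instances $\bE[T] = W$, and in fact the whole law of the execution is known \cite{ks, knuth, gjl, jerrum}. So extremal instances are the slowest on average. He, Li \& Sun \cite{hls} showed that intersections between dependent events can give convergence beyond the Shearer criterion.

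Less is known about the distribution of $T$ on general instances. With $\epsilon$-slack, a union bound over entire execution logs gives an exponential tail \cite{ks, ai, hv, kolmogorov}. Under (\ref{asym}), however, that tail only begins at about $\epsilon^{-1} \sum_B \ln \frac{1}{1-x(B)}$, which can exceed $W_x$ by a factor of order $1/\epsilon$. Haeupler \& Harris \cite{hh} removed this factor by counting \emph{witness DAGs} with many sinks. They showed that $T = O(W + \epsilon^{-1} \log^2 n)$ and $\Tpar = O(\epsilon^{-1} \log n)$ with probability $1 - n^{-\Omega(1)}$, and that $W \leq n/\epsilon$.

The central object of \cite{hh} is the \emph{full witness DAG} $\hat G$. It has one node for each resampling, and an edge from an earlier resampling to a later one whenever their events are dependent. Its size is $T$, and for the parallel algorithm its height is $\Tpar$. Each of the bounds above estimates one statistic of $\hat G$. We ask a question which, to our knowledge, has not been considered: \emph{is there a largest possible law for $\hat G$ itself?}

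\subsection{Overview of the results}
In Section~\ref{sec:wd} we define the \emph{Shearer DAG} $G^*$. It equals a given witness DAG with probability proportional to the product of $p(B)$ over the labels $B$ of the nodes. This is the law that $\hat G$ has on extremal instances, but it makes sense whenever the Shearer criterion holds. Section~\ref{sec:compare} proves our main result.

\begin{theorem}
\label{thm:main}
Suppose the Shearer criterion holds. For any selection rule, $\hat G$ and $G^*$ can be coupled so that $\hat G$ is a prefix of $G^*$ almost surely. The rule may be randomized and may depend on all future samples. The two DAGs have the same law if and only if the instance is extremal.
\end{theorem}

Thus any quantity which can only grow as an execution is prolonged is stochastically dominated by its value on $G^*$. For the indicator of $T > 0$, this is Shearer's lower bound on the probability of avoiding $\cB$. For the mean of $T$, it is the theorem of Kolipaka \& Szegedy.

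In Section~\ref{sec:worst} we use Theorem~\ref{thm:main} to find the exact worst-case laws of $T$ and $\Tpar$ for given $n$ and $\epsilon$. Throughout the paper,
$$
q = \frac{1}{1+\epsilon},
$$
and $g_1, g_2, \dots$ are independent geometric variables with $P(g_i \geq k) = q^k$ for $k = 0, 1, 2, \dots$.

\begin{theorem}
\label{thm:worst}
Suppose the Shearer criterion holds with $\epsilon$-slack. For every integer $k \geq 1$,
$$
P(T \geq k) \leq P(g_1 + \dots + g_n \geq k) \qquad \text{and} \qquad P(\Tpar \geq k) \leq 1 - (1 - q^k)^n.
$$
Neither bound can be lowered, for any values of $n, \epsilon, k$.
\end{theorem}

The right-hand sides describe $n$ unrelated coins, each flipped until it comes up good. So once $n$ and the slack are fixed, dependencies between events never make either algorithm slower than this trivial instance.

Section~\ref{sec:tail} gives bounds which do not involve $n$ or $m$. Let $\Lambda = \sum_B p(B)$ be the expected number of bad events holding in the initial sample. Under the Shearer criterion $\Lambda < n$, and $\Lambda$ may be far smaller.

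\begin{theorem}
\label{thm:tail}
Suppose the Shearer criterion holds with $\epsilon$-slack, and let $t > 0$.
\begin{enumerate}
\item[(a)] We have $W \leq (1 + 4/\epsilon) \Lambda$.
\item[(b)] If $\epsilon \leq 1$, then $P(T \geq W + t) \leq \exp\bigl( - \frac{\epsilon t^2}{64 W + 6t} \bigr)$.
\item[(c)] If the criterion (\ref{asym}) holds with $\epsilon$-slack, then $P(T \geq W_x + t) \leq (1+\epsilon)^{-t}$.
\end{enumerate}
\end{theorem}

We also prove Theorem~\ref{thm:tail} for the commutative resampling oracles of \cite{kolmogorov, hik}. We do not know whether Theorem~\ref{thm:main} holds in that generality.

The table below compares these bounds with those of \cite{hh}, for $\epsilon \leq 1$ and $d \geq 2$. The new bounds on $T$ and $\Tpar$ are stated for failure probability $1/n$.

\begin{center}
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c||c|c|}
\hline
Quantity & Criterion & Bound in \cite{hh} & This paper \\
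\hline
\hline
$T$ & Shearer, $\epsilon$-slack & $O(W + \epsilon^{-1} \log^2 n)$ & $W + O(\sqrt{W \epsilon^{-1} \log n} + \epsilon^{-1} \log n)$ \\
$T$ & Asymmetric, $\epsilon$-slack & $O(W_x + \epsilon^{-1} \log^2 n)$ & $W_x + \ln n / \ln(1+\epsilon)$ \\
$T$ & $epd \leq 1$ & $O(n + d \log^2 n)$ & $m/(d-1) + 2 d \ln n$ \\
$\bE[T]$ & Shearer, $\epsilon$-slack & $n/\epsilon$ & $\min\{ n/\epsilon, (1 + 4/\epsilon)\Lambda \}$ \\
$\Tpar$ & Shearer, $\epsilon$-slack & $O(\epsilon^{-1} \log n)$ & $2 \ln n / \ln(1+\epsilon)$ \\
\hline
\end{tabular}
\end{center}

\subsection{The Shearer criterion}
\label{sec:shearer}
A set of bad events is \emph{independent} if no two distinct members are dependent. For $U \subseteq \cB$ and a vector $y$ indexed by $\cB$, put
$$
Q_U(y) = \sum_{\substack{I \subseteq U \\ \text{$I$ independent}}} (-1)^{|I|} \prod_{B \in I} y(B).
$$
We abbreviate $Q_U(p)$ to $Q_U$. Separating the sets $I$ which contain a given $B \in U$ yields
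\begin{equation}
\label{recur}
Q_U(y) = Q_{U - \{B\}}(y) - y(B) Q_{U - N(B)}(y).
\end{equation}

\begin{definition}
The vector $p$ satisfies the \emph{Shearer criterion} if $Q_U > 0$ for all $U \subseteq \cB$. Its \emph{work parameter} is then $W = \sum_{B \in \cB} p(B) Q_{\cB - N(B)} / Q_{\cB}$.
\end{definition}

See \cite{ss, hv} for the equivalence with the other usual forms of the criterion.

\begin{proposition}[\cite{ks}]
\label{prop:asym}
A non-negative vector which satisfies (\ref{asym}) also satisfies the Shearer criterion, and its work parameter is at most $W_x$.
\end{proposition}

From now on $p$ is assumed to satisfy the Shearer criterion. Slack is not needed until Section~\ref{sec:worst}.

\section{Witness DAGs and the Shearer DAG}
\label{sec:wd}
This section collects known material. Witness DAGs were introduced in \cite{hh}. They are equivalent to the stable-set sequences of \cite{ks}, to the traces of Cartier \& Foata \cite{cf}, and to the heaps of Viennot \cite{viennot}.

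\subsection{Products and prefixes}
A \emph{witness DAG} (WD) is a finite directed acyclic graph with nodes labeled by bad events, in which two distinct nodes are joined by an edge exactly when their labels are dependent. Isomorphic WDs are identified, and the empty WD is allowed. We write $|G|$ for the number of nodes. The \emph{weight} $w(G)$ is the product of $p(B)$ over the labels $B$ of the nodes, with multiplicity. The weight of a set of WDs is the sum of their weights.

The \emph{product} $GH$ is the disjoint union of $G$ and $H$, together with an edge from $u \in G$ to $v \in H$ whenever their labels are dependent. We write $B$ for the one-node WD labeled $B$. The product is associative, $w(GH) = w(G) w(H)$, and $AB = BA$ if $A \not\sim B$. Listing the nodes of a WD in topological order expresses it as a product $B_1 \cdots B_k$. Any two such expressions differ by swaps of consecutive independent events.

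We call $G$ a \emph{prefix} of $H$, and write $G \pre H$, if $H = GG'$ for some $G'$. Prefixes correspond to sets of nodes of $H$ closed under taking in-neighbors. The correspondence is one-to-one, because the nodes with any given label are linearly ordered. In particular $G'$ is unique. The prefix \emph{generated} by a set of nodes consists of all nodes with a path, possibly of length zero, to that set. We write $H(v)$ for the prefix generated by a single node $v$.

\subsection{Compatibility with a resampling table}
The \emph{resampling table} $R$ of \cite{mt} has independent entries $R(i,t)$, for $i \in [n]$ and $t \geq 1$, with $R(i,t)$ distributed as $X_i$. Row $i$ lists the successive values that the algorithm gives to $X_i$. Extending notation from \cite{harris}, let $R + G$ be the table obtained from $R$ by deleting from the front of each row $i$ one entry for every node of $G$ whose label involves $X_i$.

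\begin{definition}[Compatibility \cite{hh}]
The WD $G = B_1 \cdots B_k$ is \emph{compatible} with $R$ if each $B_j$ holds on the first column of $R + B_1 \cdots B_{j-1}$.
\end{definition}

Independent events read disjoint rows, so this does not depend on the expression chosen for $G$.

\begin{proposition}
\label{prop:table}
Let $G, H$ be WDs.
\begin{enumerate}
\item[(a)] $GH$ is compatible with $R$ if and only if $G$ is compatible with $R$ and $H$ is compatible with $R+G$.
\item[(b)] $G$ is compatible with $R$ with probability $w(G)$. This event is independent of $R+G$, which has the same law as $R$.
\end{enumerate}
\end{proposition}
\begin{proof}
Part (a) restates the definition. For (b), different nodes of $G$ read disjoint sets of entries, and $R+G$ consists of the entries which none of them reads.
\end{proof}

Let $\hat G_t$ be the product of the first $t$ events resampled by the algorithm, or of all of them if it stops sooner. Whatever the selection rule, $\hat G_t$ is compatible with $R$. If the algorithm terminates then $\hat G = \hat G_T$.

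\subsection{The Shearer DAG}
For $U \subseteq \cB$, let $\cD(U)$ be the set of WDs with all labels in $U$. We use the Cartier-Foata identity in the following form.

\begin{proposition}[\cite{cf, ss, ks}]
\label{prop:cf}
A non-negative vector $p$ satisfies the Shearer criterion if and only if $w(\cD(\cB)) < \infty$. In that case, for every $U \subseteq \cB$ and every complex $z$ with $|z| \leq 1$,
$$
Q_U(zp) \sum_{G \in \cD(U)} w(G) z^{|G|} = 1.
$$
\end{proposition}

In particular $w(\cD(U)) = 1/Q_U$, and the criterion is preserved when entries of $p$ are decreased.

\begin{definition}[Shearer DAG]
The \emph{Shearer DAG} on $U$ is the random WD $G^*_U$ with $P(G^*_U = G) = Q_U \, w(G)$ for $G \in \cD(U)$. We write $G^* = G^*_{\cB}$.
\end{definition}

This law has been studied in the random generation of traces \cite{am, aj}. Summing over all products $GG'$ shows that
\begin{equation}
\label{prefixprob}
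P(G \pre G^*_U) = w(G) \qquad \text{for all $G \in \cD(U)$.}
\end{equation}

For $V \subseteq U$, let $\cD(U,V)$ be the set of WDs in $\cD(U)$ which have no sink with label in $V$. Thus $\cD(U, \emptyset) = \cD(U)$, while $\cD(U,U)$ contains only the empty WD.

\begin{proposition}
\label{prop:factor}
Let $Z \subseteq V \subseteq U \subseteq \cB$.
\begin{enumerate}
\item[(a)] Each $G \in \cD(U)$ can be written uniquely as $CD$ with $C \in \cD(U,V)$ and $D \in \cD(V)$. The factor $C$ is the prefix generated by the nodes with labels outside $V$.
\item[(b)] In this factorization, $G \in \cD(U,Z)$ if and only if $D \in \cD(V,Z)$.
\item[(c)] We have $w(\cD(U,V)) = Q_V / Q_U$.
\end{enumerate}
\end{proposition}
\begin{proof}
The prefix described in (a) lies in $\cD(U,V)$, and the remaining nodes have labels in $V$. Conversely, in any factorization of the required form, $C$ contains all nodes labeled outside $V$. Also every node of $C$ has a path to a sink of $C$, which is labeled outside $V$. So $C$ is that prefix.

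The sinks of $CD$ are the sinks of $D$ together with some sinks of $C$. The latter are labeled outside $V$, hence outside $Z$, which gives (b). Part (c) follows from (a) and Proposition~\ref{prop:cf}.
\end{proof}

\section{A comparison theorem for witness DAGs}
\label{sec:compare}
By Proposition~\ref{prop:table}(b) and (\ref{prefixprob}), a single WD is as likely to be compatible with $R$ as it is to be a prefix of $G^*$. We show that for a family of WDs this becomes an inequality.

\begin{theorem}
\label{thm:compare}
Suppose the Shearer criterion holds. For every set $\cF$ of WDs,
$$
P(\text{some member of $\cF$ is compatible with $R$}) \leq P(\text{some member of $\cF$ is a prefix of $G^*$}).
$$
\end{theorem}

The usual union bound gives $w(\cF)$ in place of the right-hand side, and this can be far greater than one.

\subsection{Removing one bad event at a time}
Fix $\cF$. Let $f(G) = 1$ if $G$ has a prefix in $\cF$, and $f(G) = 0$ otherwise. Then $f(G) \leq f(H)$ whenever $G \pre H$. For $U \subseteq \cB$ and any WD $G$, define
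$$
\phi_U(G, R) = \max \{ f(GD) : \text{$D \in \cD(U)$ is compatible with $R$} \}, \qquad \Phi_U(G) = \bE[ \phi_U(G,R) ].
$$
Thus $\Phi_U(G)$ is the probability that a player who has already built $G$, who is shown a fresh table, and who may resample only events in $U$, can reach $\cF$.

For $V \subseteq U$, define an operator on bounded functions $h$ of WDs by
$$
(K_{U,V} h)(G) = \frac{Q_U}{Q_V} \sum_{C \in \cD(U,V)} w(C) \, h(GC).
$$
By Proposition~\ref{prop:factor}(c) this is an average, so it preserves pointwise inequalities. By Proposition~\ref{prop:factor}(a,b),
\begin{equation}
\label{compose}
K_{U,V} K_{V,Z} = K_{U,Z} \qquad \text{for $Z \subseteq V \subseteq U$.}
\end{equation}

The next proposition says that the player loses nothing by giving up the events in $U - V$, in exchange for the part of a Shearer DAG which those events generate. The induction over pairs of sets is modeled on Shearer's proof of his theorem \cite{shearer}.

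\begin{proposition}
\label{prop:hybrid}
For all $V \subseteq U \subseteq \cB$ we have $\Phi_U \leq K_{U,V} \Phi_V$.
\end{proposition}
\begin{proof}
We use induction on $|U|$. If $V = U$ then $K_{U,V}$ is the identity; this covers $U = \emptyset$. By (\ref{compose}) and the induction hypothesis, it suffices to treat the case $V = U - \{B\}$ with $B \in U$. Put
$$
Z = U - N(B), \qquad \cC = \cD(V,Z).
$$
So $\cC$ consists of the WDs in $\cD(V)$ all of whose sinks have labels dependent with $B$; in the language of \cite{hh}, they are collectible to $B$. A WD in $\cD(U)$ which uses the label $B$ has exactly one prefix of the form $CB$ with $C \in \cC$, namely the prefix generated by its first node labeled $B$.

\smallskip
\emph{Step 1: a formula for $K_{U,V}$.} Define
$$
(Lh)(G) = \sum_{C \in \cC} w(CB) \, h(GCB), \qquad r = \sum_{C \in \cC} w(CB).
$$
By Proposition~\ref{prop:factor}(c) and (\ref{recur}), we have $r = p(B) Q_Z / Q_V = 1 - Q_U/Q_V < 1$. The set $\cD(U,V)$ consists of the empty WD and the WDs in $\cD(U)$ whose only sink is labeled $B$. Repeatedly removing the prefix described above shows that its members are exactly the products $C_1 B C_2 B \cdots C_j B$ with $j \geq 0$ and $C_i \in \cC$, each arising once. (This is the standard decomposition into pyramids; see \cite{aj}.) Hence
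\begin{equation}
\label{neumann}
K_{U,V} = (1-r) \sum_{j \geq 0} L^j.
\end{equation}

\emph{Step 2: an inequality for a fixed table.} Fix $G$ and $R$. For $C \in \cC$, put
$$
\alpha_C = \phi_U(GCB, R + CB), \qquad \beta_C = \phi_Z(GC, R + CB).
$$
Note that in $\beta_C$ the table is shifted by $B$, although $B$ is not appended to the WD. We claim that if $CB$ is compatible with $R$, then
\begin{equation}
\label{twobounds}
\beta_C \leq \alpha_C \qquad \text{and} \qquad \beta_C \leq \phi_V(G,R).
\end{equation}
Take any $D \in \cD(Z)$ compatible with $R + CB$. No label of $D$ is dependent with $B$, so $BD = DB$. Therefore $f(GCD) \leq f(GCDB) = f(GCBD) \leq \alpha_C$, which gives the first bound. By Proposition~\ref{prop:table}(a), the WD $CBD = CDB$ is compatible with $R$, and hence so is its prefix $CD$. Since $CD \in \cD(V)$, we get $f(GCD) \leq \phi_V(G,R)$, which gives the second bound.

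We deduce that
\begin{equation}
\label{pointwise}
\phi_U(G,R) \leq \phi_V(G,R) + \sum_{\substack{C \in \cC \\ \text{$CB$ compatible with $R$}}} (\alpha_C - \beta_C).
\end{equation}
Indeed, every summand is non-negative by (\ref{twobounds}). Let $D \in \cD(U)$ be compatible with $R$. If $D$ does not use the label $B$, then $f(GD) \leq \phi_V(G,R)$. Otherwise $D = CBD'$ with $C \in \cC$, where $CB$ is compatible with $R$ and $D'$ is compatible with $R + CB$. Then $f(GD) \leq \alpha_C \leq \phi_V(G,R) + (\alpha_C - \beta_C)$, again by (\ref{twobounds}).

\smallskip
\emph{Step 3: averaging over the table.} Both $\alpha_C$ and $\beta_C$ are functions of $R + CB$. So by Proposition~\ref{prop:table}(b), taking expectations in (\ref{pointwise}) gives
$$
\Phi_U(G) \leq \Phi_V(G) + \sum_{C \in \cC} w(CB) \bigl( \Phi_U(GCB) - \Phi_Z(GC) \bigr).
$$
Since $r = p(B) Q_Z/Q_V$, this says that $\Phi_U \leq \Phi_V + L \Phi_U - r K_{V,Z} \Phi_Z$. The induction hypothesis for the pair $Z \subseteq V$ gives $K_{V,Z} \Phi_Z \geq \Phi_V$. Hence
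$$
\Phi_U \leq (1-r) \Phi_V + L \Phi_U.
$$
The operator $L$ preserves pointwise inequalities, so iteration gives $\Phi_U \leq (1-r) \sum_{j < k} L^j \Phi_V + L^k \Phi_U$ for every $k$. The last term is at most $r^k$. Let $k \rightarrow \infty$ and apply (\ref{neumann}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:compare}]
Apply Proposition~\ref{prop:hybrid} with $U = \cB$ and $V = \emptyset$, and evaluate both sides at the empty WD. Prefixes of compatible WDs are compatible, so the left side is the probability that some member of $\cF$ is compatible with $R$. Since $\Phi_{\emptyset} = f$, the right side is $\bE[f(G^*)]$.
\end{proof}

\subsection{The coupling and its consequences}
We use Strassen's theorem \cite{strassen, kko} in the following form. Let $Y, Y'$ be random elements of a countable partially ordered set. If $P(Y \in \cF) \leq P(Y' \in \cF)$ for every upward-closed set $\cF$, then $Y$ and $Y'$ can be coupled so that $Y \leq Y'$ almost surely.

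\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Theorem~\ref{thm:compare}, the probability that some WD with $k$ nodes is compatible with $R$ is at most $P(|G^*| \geq k)$. This tends to zero, so the algorithm terminates almost surely, and $\hat G$ is compatible with $R$. For any set $\cF$ which is upward-closed under $\pre$, Theorem~\ref{thm:compare} now gives $P(\hat G \in \cF) \leq P(G^* \in \cF)$. Strassen's theorem provides the coupling.

For extremal instances it is known that $P(\hat G = G) = Q_{\cB} \, w(G)$ under every selection rule; see \cite[Lemma 2 and the proof of Theorem 5]{jerrum}. Conversely, let $A \sim B$ be distinct events with $P(A \cap B) > 0$. No WD has both $A$ and $B$ as prefixes, so
$$
P(A \pre \hat G) + P(B \pre \hat G) \leq P(A \cup B) < p(A) + p(B).
$$
By (\ref{prefixprob}), the law of $\hat G$ differs from that of $G^*$.
\end{proof}

An extremal instance with a prescribed dependency graph and prescribed probabilities need not exist. Indeed, on non-chordal graphs the algorithm remains efficient somewhat beyond the Shearer criterion \cite{hls}. On chordal graphs, where the criterion is known to be tight (see \cite{pegden, hls}), the bound of Theorem~\ref{thm:main} is always attained. We include the short construction.

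\begin{proposition}
For every chordal graph and every vector $p$ satisfying the Shearer criterion on it, there is an extremal instance with that dependency graph and those probabilities.
\end{proposition}
\begin{proof}
Order the vertices so that the later neighbors of each vertex form a clique. Give each vertex $B$ an independent bit $Y_B$. Let the event $B$ say that $Y_B = 1$ and that $Y_A = 0$ for every earlier neighbor $A$. This instance is extremal and has the required dependency graph. Choose the biases of the bits in order, so that each event $B$ has probability $p(B)$. If this is first impossible at $B$, make $Y_B = 1$ surely. The events up to $B$ then have probabilities bounded by $p$, and yet one of them always holds, namely the first whose bit is $1$. This contradicts Shearer's theorem.
\end{proof}

Theorem~\ref{thm:compare} also gives information about the assignments visited by the algorithm. The probability that one additional event ever holds was bounded in \cite{hss}. For many additional events, the sum of those bounds may exceed one. The following bound is always positive.

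\begin{corollary}
Let $\mathcal E$ be a finite set of further events on the same variables, such that $\cB \cup \mathcal E$ satisfies the Shearer criterion. Run the Resampling Algorithm on $\cB$ alone. With probability at least $Q_{\cB \cup \mathcal E} / Q_{\cB}$, no event of $\mathcal E$ holds at any time.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:compare} to $\cB \cup \mathcal E$, with $\cF$ the set of WDs which use a label in $\mathcal E$. If $E \in \mathcal E$ holds after $t$ steps, then $\hat G_t E \in \cF$ is compatible with $R$. The Shearer DAG on $\cB \cup \mathcal E$ has no prefix in $\cF$ exactly when it lies in $\cD(\cB)$, which has probability $Q_{\cB \cup \mathcal E} / Q_{\cB}$.
\end{proof}

\section{The slowest instances with a given slack}
\label{sec:worst}
For the rest of the paper we assume that the Shearer criterion holds with $\epsilon$-slack, where $\epsilon > 0$. Let $V_i$ be the set of bad events $B$ with $\min S_B = i$. The sets $V_1, \dots, V_n$ partition $\cB$, and each is a clique of the dependency graph, possibly empty.

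\begin{definition}
Let $k \geq 1$. A node $v$ of a WD $G$ is \emph{$k$-large} if $|G(v)| \geq k$. Let $\cM(i,k)$ be the set of single-sink WDs whose sink is $k$-large, has its label in $V_i$, and is the only node with both properties.
\end{definition}

Haeupler \& Harris showed that a clique contributes at most $1/\epsilon$ to $W$. The next lemma is a tail version of that estimate.

\begin{lemma}
\label{lem:clique}
A WD has a $k$-large node with label in $V_i$ if and only if it has a prefix in $\cM(i,k)$, and this prefix is unique. Moreover $w(\cM(i,k)) \leq q^k$.
\end{lemma}
\begin{proof}
The nodes of a WD $G$ with labels in $V_i$ are linearly ordered by its edges. A node of a prefix is $k$-large in that prefix exactly when it is $k$-large in $G$. So a single-sink prefix $G(v)$ lies in $\cM(i,k)$ exactly when $v$ is the first $k$-large node with label in $V_i$. This proves the first claim.

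Let $G'$ be the Shearer DAG for the vector $(1+\epsilon) p$. The events $\tau \pre G'$, for $\tau \in \cM(i,k)$, are disjoint. So (\ref{prefixprob}) gives
$$
1 \geq \sum_{\tau \in \cM(i,k)} (1+\epsilon)^{|\tau|} w(\tau) \geq (1+\epsilon)^k \, w(\cM(i,k)). \qedhere
$$
\end{proof}

\begin{proposition}
\label{prop:sum}
The size $|G^*|$ is stochastically dominated by $g_1 + \dots + g_n$.
\end{proposition}
\begin{proof}
Let $U_i = V_i \cup \dots \cup V_n$ and $U_{n+1} = \emptyset$. By Proposition~\ref{prop:factor}(a), there is a unique factorization $G^* = C_1 \cdots C_n$ with $C_i \in \cD(U_i, U_{i+1})$. Since weights multiply, the factors $C_i$ are independent, and each has law proportional to $w$.

By the same proposition, $C_i$ is distributed as the prefix of $G^*_{U_i}$ generated by the nodes with labels in $V_i$. This prefix is either empty or is generated by the last such node. So it has at least $k \geq 1$ nodes exactly when $G^*_{U_i}$ has a $k$-large node with label in $V_i$. By Lemma~\ref{lem:clique} and (\ref{prefixprob}), we get $P(|C_i| \geq k) \leq q^k$. Thus each $|C_i|$ is dominated by $g_i$, and the claim follows by independence.
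\end{proof}

\begin{proposition}
\label{prop:max}
For $k \geq 1$, with probability at least $(1 - q^k)^n$, every single-sink WD compatible with $R$ has fewer than $k$ nodes.
\end{proposition}
\begin{proof}
Let $\mathcal A_i$ be the set of WDs which have no $k$-large node with label in $V_1 \cup \dots \cup V_i$. Thus $\mathcal A_0 = \cD(\cB)$. By Lemma~\ref{lem:clique}, each $G \in \mathcal A_{i-1} - \mathcal A_i$ can be written as $\tau G'$ with $\tau \in \cM(i,k)$. For each node $v$ of $G'$ we have $|G'(v)| \leq |G(v)|$, and so $G' \in \mathcal A_{i-1}$. Therefore
$$
w(\mathcal A_{i-1}) - w(\mathcal A_i) \leq w(\cM(i,k)) \, w(\mathcal A_{i-1}) \leq q^k w(\mathcal A_{i-1}).
$$
It follows that $P(G^* \in \mathcal A_n) = w(\mathcal A_n) / w(\mathcal A_0) \geq (1-q^k)^n$. Now apply Theorem~\ref{thm:compare} to the set of single-sink WDs with at least $k$ nodes.
\end{proof}

The parallel algorithm of \cite{hh} enumerates all single-sink WDs compatible with $R$, using one iteration for each size, and is run there for $\Theta(\epsilon^{-1} \log(n/\epsilon))$ iterations. By Proposition~\ref{prop:max}, $\ln(n/\delta) / \ln(1+\epsilon)$ iterations suffice with probability at least $1 - \delta$.

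\begin{proof}[Proof of Theorem~\ref{thm:worst}]
The bound on $T$ follows from Theorem~\ref{thm:main} and Proposition~\ref{prop:sum}.

In the Parallel Resampling Algorithm, each event resampled in round $j+1$ is dependent with an event resampled in round $j$. Otherwise it would already have held before round $j$, and the independent set chosen in that round would not have been maximal. So if $\Tpar \geq k$, then $\hat G$ contains a path on $k$ nodes. The last of these generates a compatible single-sink WD with at least $k$ nodes, and Proposition~\ref{prop:max} applies.

For tightness, take $n$ events on $n$ different variables, each with probability $p_0 < q$. This instance has $\epsilon$-slack. Here $T$ is the sum, and $\Tpar$ the maximum, of $n$ independent geometric variables with ratio $p_0$. Let $p_0 \rightarrow q$.
\end{proof}

\section{Tail bounds for the number of resamplings}
\label{sec:tail}
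Theorem~\ref{thm:worst} is wasteful when $W$ is much smaller than $n/\epsilon$. In this section we study $|G^*|$ through its generating function, and obtain bounds in terms of $W$ and $\Lambda$.

\subsection{The generating function}
Define the polynomial $F(z) = Q_{\cB}(zp)$. Let $a_k$ be the total weight of the single-sink WDs with $k$ nodes, and put $W(z) = \sum_{k \geq 1} a_k z^k$. The WDs with a single sink labeled $B$ are the products $CB$ with $C \in \cD(\cB, \cB - N(B))$. Applying Proposition~\ref{prop:factor}(c) to the vector $zp$, and then (\ref{recur}), gives the classical identity (see \cite{viennot})
\begin{equation}
\label{logder}
W(z) = \sum_{B \in \cB} \frac{z p(B) Q_{\cB - N(B)}(zp)}{Q_{\cB}(zp)} = - \frac{z F'(z)}{F(z)} \qquad \text{for $0 \leq z \leq 1+\epsilon$.}
\end{equation}
So $W(z)$ is the work parameter of $zp$. In particular $W = W(1) \geq a_1 = \Lambda$.

\begin{proposition}
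\label{prop:mgf}
For $1 \leq z \leq 1+\epsilon$,
$$
\bE[z^T] \leq \bE[z^{|G^*|}] = \frac{F(1)}{F(z)} = \exp \int_1^z \frac{W(y)}{y} \, dy.
$$
\end{proposition}
\begin{proof}
The three steps are Theorem~\ref{thm:main}, Proposition~\ref{prop:cf} applied to $(1+\epsilon) p$, and (\ref{logder}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tail}(c)]
By Proposition~\ref{prop:asym}, $W(y) \leq W_x$ for $1 \leq y \leq 1+\epsilon$. So Proposition~\ref{prop:mgf} gives $\bE[(1+\epsilon)^T] \leq (1+\epsilon)^{W_x}$. Apply Markov's inequality.
\end{proof}

\begin{corollary}
If $epd \leq 1$ and $d \geq 2$, then $P(T \geq \frac{m}{d-1} + t) \leq e^{-t/(2d)}$ for all $t > 0$.
\end{corollary}
\begin{proof}
As observed in \cite{hh}, the weights $x(B) = 1/d$ satisfy (\ref{asym}) with the slack given by $1 + \epsilon = e (1 - 1/d)^{d-1}$. Here $W_x = m/(d-1)$, and $\ln(1+\epsilon) = \sum_{j \geq 1} \frac{1}{j(j+1) d^j} \geq \frac{1}{2d}$.
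\end{proof}

\subsection{Zeros of the independent-set polynomial}
Under the Shearer criterion alone, $W(1+\epsilon)$ can be arbitrarily large compared to $W$. We will show that $W(z)$ remains comparable to $W$ for $z \leq 1 + \epsilon/2$.

Write $F(z) = \prod_j (1 - \theta_j z)$, with non-zero complex numbers $\theta_j$. By Proposition~\ref{prop:cf} applied to $(1+\epsilon)p$, the polynomial $F$ has no zeros with $|z| \leq 1+\epsilon$. Thus $|\theta_j| < q$, and (\ref{logder}) becomes
\begin{equation}
\label{roots}
W(z) = \sum_j \frac{\theta_j z}{1 - \theta_j z}, \qquad a_k = \sum_j \theta_j^k.
\end{equation}
These power sums are familiar from the polynomial interpolation method \cite{barvinok, pr}, where they are estimated in terms of the degree of $F$. To avoid the degree, we count zeros by the growth of $F$.

\begin{lemma}
\label{lem:jensen}
We have $\sum_j |\theta_j|^2 \leq 4 q \Lambda$. Consequently $a_k \leq 4 \Lambda q^{k-1}$ for all $k \geq 1$.
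\end{lemma}
\begin{proof}
For complex $z$ we have $|F(z)| \leq \prod_B (1 + |z| p(B)) \leq e^{\Lambda |z|}$. Since $F(0) = 1$, Jensen's formula gives, for every $\rho > 0$,
$$
\sum_j \ln^+ (\rho |\theta_j|) = \frac{1}{2\pi} \int_0^{2\pi} \ln |F(\rho e^{i \psi})| \, d\psi \leq \Lambda \rho,
$$
where $\ln^+ = \max(\ln, 0)$. For $0 < s \leq q$ we have
$$
\int_{1/q}^{\infty} 4 \rho^{-3} \ln^+(\rho s) \, d\rho = 4 s^2 \int_1^{\infty} y^{-3} \ln y \, dy = s^2.
$$
Taking $s = |\theta_j|$ and summing gives $\sum_j |\theta_j|^2 \leq \int_{1/q}^{\infty} 4 \Lambda \rho^{-2} \, d\rho = 4 q \Lambda$. For $k \geq 2$, (\ref{roots}) now gives $a_k \leq q^{k-2} \sum_j |\theta_j|^2 \leq 4 \Lambda q^{k-1}$. Finally $a_1 = \Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tail}(a)]
By Lemma~\ref{lem:jensen}, $W = \Lambda + \sum_{k \geq 2} a_k \leq \Lambda + 4 \Lambda q/(1-q) = (1 + 4/\epsilon) \Lambda$.
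\end{proof}

For isolated events with probability close to $q$, the ratio $W/\Lambda$ is close to $1 + 1/\epsilon$. So only the constant $4$ could be improved. Lemma~\ref{lem:jensen} also gives a version of Theorem~\ref{thm:worst} with $\Lambda$ in the role of $n$.

\begin{corollary}
The number of resamplings $T$ is stochastically dominated by $g_1 + \dots + g_{\ell}$, where $\ell = \lceil 4(1+\epsilon) \Lambda \rceil$. Also $P(\Tpar \geq 2k) \leq 4 \Lambda q^{k-1}$ for every integer $k \geq 1/\epsilon$.
\end{corollary}
\begin{proof}
The generating function of $|G^*|$ is $\exp ( \sum_j a_j (z^j - 1)/j )$. So $|G^*|$ is distributed as $\sum_j j Y_j$, for independent Poisson variables $Y_j$ with means $a_j/j$. The sum $g_1 + \dots + g_{\ell}$ has generating function $(\frac{1-q}{1-qz})^{\ell}$, so it has the same form with means $\ell q^j / j$. Since $a_j \leq \ell q^j$, the first claim follows from Theorem~\ref{thm:main}.

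For the second claim we argue as in \cite{hh}. If $\Tpar \geq 2k$, then $\hat G$ has a path on $2k$ nodes. The last $k$ of these generate distinct compatible single-sink WDs, each with more than $k$ nodes. The expected number of such WDs is $\sum_{j > k} a_j \leq 4 \Lambda q^{k-1} / \epsilon$. Apply Markov's inequality.
\end{proof}

The terms of (\ref{roots}) are complex, so $W$ might conceivably be small through cancellation. The next lemma limits this.

\begin{lemma}
\label{lem:square}
Let $u_j = \theta_j / (1 - \theta_j)$. If $\epsilon \leq 1$, then $\sum_j |u_j|^2 \leq 8 W / \epsilon$.
\end{lemma}
\begin{proof}
Fix $j$ and drop the subscript. We have $1 + 2 \re u = \re \frac{1+\theta}{1-\theta} = \frac{1 - |\theta|^2}{|1-\theta|^2}$, and so
$$
(1 - |\theta|^2) |u|^2 = |\theta|^2 + 2 \re ( |\theta|^2 u ).
$$
The difference $|\theta|^2 u - \theta u = \theta u (\bar \theta - 1)$ has modulus $|\theta|^2$, and $\theta u = u - \theta$. Hence
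$$
(1 - q^2) |u|^2 \leq (1 - |\theta|^2) |u|^2 \leq 3 |\theta|^2 + 2 \re (u - \theta).
$$
By (\ref{roots}), $\sum_j u_j = W$ and $\sum_j \theta_j = \Lambda$. Summing over $j$ and using Lemma~\ref{lem:jensen}, we get
$$
(1 - q^2) \sum_j |u_j|^2 \leq 12 q \Lambda + 2 (W - \Lambda) \leq 12 q W,
$$
because $W \geq \Lambda$ and $q \geq 1/2$. Finally $\frac{12 q}{1-q^2} = \frac{12 (1+\epsilon)}{\epsilon (2+\epsilon)} \leq \frac{8}{\epsilon}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tail}(b)]
Let $1 \leq y \leq 1 + \epsilon/2$. Since $|1 - \theta_j| \geq 1 - q = q \epsilon$, we have
$$
|1 - \theta_j y| \geq |1 - \theta_j| - q \epsilon/2 \geq |1 - \theta_j|/2.
$$
So by (\ref{roots}) and Lemma~\ref{lem:square},
$$
\frac{W(y)}{y} - W = (y-1) \sum_j \frac{\theta_j^2}{(1 - \theta_j y)(1 - \theta_j)} \leq 2 (y-1) \sum_j |u_j|^2 \leq \frac{16 (y-1) W}{\epsilon}.
$$
Let $0 \leq s \leq \epsilon/2$. Integrating and applying Proposition~\ref{prop:mgf} gives $\ln \bE[(1+s)^T] \leq W s + 8 W s^2/\epsilon$. We have $\ln(1+s) \geq s - s^2/2 \geq 3s/4$, so Markov's inequality yields
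$$
\ln P(T \geq W + t) \leq W s + \frac{8 W s^2}{\epsilon} - (W+t) \ln(1+s) \leq \frac{9 W s^2}{\epsilon} - \frac{3 t s}{4}.
$$
Take $s = \epsilon t / (24 W + 2t)$, which is at most $\epsilon/2$. Then $9 W s/\epsilon \leq 3t/8$, so the right side is at most $-3ts/8 \leq -\epsilon t^2 / (64 W + 6t)$.
\end{proof}

Solving for $t$, we find that with probability at least $1 - \delta$,
$$
T \leq W + 8 \sqrt{\frac{W \ln(1/\delta)}{\epsilon}} + \frac{6 \ln (1/\delta)}{\epsilon}.
$$
Both deviation terms are needed, up to their constants, for the isolated events in the proof of Theorem~\ref{thm:worst}. For large $n$, the count $T$ is approximately normal there, with mean $W$ and variance close to $(1+\epsilon) W/\epsilon$. For $n = 1$ it is geometric with ratio close to $q$.

\subsection{Commutative resampling oracles}
The proof of Theorem~\ref{thm:tail} used the algorithm only through the inequality $\bE[z^T] \leq \bE[z^{|G^*|}]$. We finish with a second proof of that inequality, which needs no resampling table.

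\begin{lemma}
\label{lem:marks}
Let $H$ be a random WD such that $P(G \pre H) \leq w(G)$ for every WD $G$. Then $\bE[z^{|H|}] \leq \bE[z^{|G^*|}]$ for all $z > 1$.
\end{lemma}
\begin{proof}
Let $s(G)$ be the number of sinks of $G$, and put $c(G) = z^{|G|} (1 - 1/z)^{s(G)} > 0$. Fix a WD $D$, and mark each of its nodes independently with probability $1 - 1/z$. The marked nodes generate a given prefix $G$ exactly when all sinks of $G$ are marked and no node outside $G$ is marked. This has probability $c(G) z^{-|D|}$. Hence $z^{|D|} = \sum_{G \pre D} c(G)$ for every $D$. By (\ref{prefixprob}),
$$
\bE[z^{|H|}] = \sum_G c(G) P(G \pre H) \leq \sum_G c(G) P(G \pre G^*) = \bE[z^{|G^*|}]. \qedhere
$$
\end{proof}

We recall the setting of Harris, Iliopoulos \& Kolmogorov \cite{hik}. The bad events are subsets of a finite state space, and $\sim$ is a symmetric reflexive relation on them. The initial state has law $\pi$, regarded as a row vector. Resampling $B$ moves the state according to a matrix $M_B$, whose rows are probability vectors for states in $B$ and are zero for other states. The selection rule may depend on the past, but not on the future. The oracle is \emph{commutative} if $M_A M_B = M_B M_A$ whenever $A \not\sim B$. The \emph{charge} of $B$ is the least number $p(B)$ with $\pi M_B \leq p(B) \pi$. For the resampling oracles of \cite{hv}, the charge is the probability of $B$.

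\begin{theorem}
For a commutative resampling oracle, Theorem~\ref{thm:tail} holds with $p$ taken to be the vector of charges.
\end{theorem}
\begin{proof}
All our statements about $G^*$, $F$ and $W$ involve only the relation $\sim$ and the vector $p$. By Lemma~\ref{lem:marks} and monotone convergence, it therefore suffices to show that $P(G \pre \hat G_t) \leq w(G)$ for all $G$ and $t$. We follow the induction in \cite[Lemma 3.2]{hik}.

For $G = B_1 \cdots B_k$, the matrix $M_G = M_{B_1} \cdots M_{B_k}$ is well-defined by commutativity. We claim that from any starting state $\sigma$, and under any rule, $P(G \pre \hat G_t) \leq (M_G \mathbf 1)(\sigma)$. This is clear if $G$ is empty, if $t = 0$, or if the algorithm stops at $\sigma$. Otherwise condition on the first selected event $B$, and write $\hat G_t = B H$, where $H$ records the next $t-1$ steps.

If some label of $G$ is dependent with $B$, then $G \pre BH$ requires $G = B G'$ and $G' \pre H$. By induction on $t$, this has probability at most $(M_B M_{G'} \mathbf 1)(\sigma) = (M_G \mathbf 1)(\sigma)$. If no label of $G$ is dependent with $B$, then $G \pre BH$ requires $G \pre H$. This has probability at most $(M_B M_G \mathbf 1)(\sigma) = (M_G M_B \mathbf 1)(\sigma) \leq (M_G \mathbf 1)(\sigma)$. The claim follows, and averaging over $\sigma$ gives $P(G \pre \hat G_t) \leq \pi M_G \mathbf 1 \leq w(G)$.
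\end{proof}

\end{document}
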